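\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ri}{{\mathbf{i}}}
\newcommand{\rj}{{\mathbf{j}}}

\newtheorem{mainresult}{Main Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{hyp}[1]
  {\par\smallskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\smallskip}

\begin{document}

\title{Identifying the mean-field limit of a neural network with stochastic STDP\\
from a single synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
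Spike-timing-dependent plasticity (STDP) ties every synaptic weight to the
histories of two neurons, which makes large plastic networks hard to reduce.
Helson, Tanr\'e and Veltz stated that, if the empirical distribution of their
stochastic STDP network has a deterministic limit and certain continuity and
regularity conditions hold, then this limit solves a closed McKean-Vlasov
equation. Their derivation leaves a passage to the limit open. We give a short
and complete proof of the statement, under its assumptions as printed, by
following one randomly sampled synapse. The printed continuity assumption is
restrictive, however: it forces the firing rate function to be constant. For a
continuous firing rate function and bounded weights, still assuming
convergence, the same proof gives the equations in weak form with one
coefficient changed: the presynaptic firing rate must also be conditioned on the
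weight and on the postsynaptic path. An explicit network with three weight
values, which meets all the other assumptions, shows that the original
coefficient cannot be kept in this setting.
\end{abstract}

\maketitle

Synapses change according to the relative timing of the spikes on their two
sides \cite{BiPoo}. This mechanism, spike-timing-dependent plasticity (STDP), is
a basic ingredient of models of learning. It is difficult to analyse in large
networks, because $N$ neurons have $N^2$ weights and each weight keeps a record
of two spike trains. A classical way round the difficulty is to let the weights
evolve much more slowly than the neurons \cite{Kempter,Helson17,RobertVignoud}.

Mean-field (MF) theory \cite{Sznitman} offers a reduction that needs no
separation of timescales. For jump processes on graphs with evolving edges,
Bayraktar and Wu \cite{BayraktarWu} attached to each node the empirical
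distribution of its neighbours and edges, and showed that it converges to a
conditional law given the path of that node. Path-dependent limits have since
been obtained for other adaptive networks \cite{ChaintronDiez,CabreraPoyato}.
Zhou \cite{Zhou} and Fournier and Zhou \cite{FournierZhou} emphasised that an
edge remains correlated with both of its endpoints in the limit, while Avitabile
and MacLaurin \cite{AvitabileMacLaurin} obtained an autonomous limit when each
edge is driven by its presynaptic node alone. In these models an edge follows a
differential equation or jumps on its own clock. Under STDP, by contrast, all
the synapses of a neuron are updated at the instant of its spike.

Helson, Tanr\'e and Veltz \cite{HTV} proposed a MF description of a stochastic
Wilson-Cowan network with this feature. Their typical neuron carries its
potential, the time since its last spike, and the joint distribution of its
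incoming weights and presynaptic states. Their Main Result~1 says that a
deterministic limit of the network must solve a closed McKean-Vlasov equation in
these variables. They derive it from the generator of the empirical
distribution, using Fr\'echet calculus on measures, and they point out that the
convergence of the terms describing presynaptic spikes is only conjectured. We
know of no later proof.

Here, we prove that statement by looking at a single synapse. We write the
elementary martingale attached to it, observe that the martingales of different
synapses onto the same neuron are orthogonal, and take the weak limit of a
synapse chosen at random. The tools are classical. Identifying a limit through
martingales and pairs of particles belongs to the theory of propagation of chaos
\cite{Sznitman}, sampling vertices to the theory of graph limits
\cite{DiaconisJanson}, and replacing an intensity by its conditional expectation
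to the filtering of point processes \cite{Bremaud}. The reading of a local
empirical distribution as a conditional law comes from \cite{BayraktarWu}. No
result of \cite{HTV} and no MF theorem is used.

The proof also settles the scope of the statement. As printed, the continuity
assumption of \cite{HTV} holds only for a constant firing rate function. The
simulations of \cite{HTV} suggest a broader reading, with a sigmoidal rate and
bounded weights. \emph{Under that reading the statement is false in general}, as
we show by an explicit example. Our proof covers this setting too: it gives four
of the five assertions unchanged, and the remaining one in weak form with a
corrected coefficient.

Section~\ref{sec:model} describes the network, the assumptions and the sampled
synapse. Section~\ref{sec:results} states the results, and
Section~\ref{sec:example} compares the two coefficients on an exactly solvable
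network. All proofs are in the Supplemental Material (SM).

\section{Presentation of the model}\label{sec:model}

The network and the assumptions are those of \cite{HTV}, whose labels A1, S1, S2
and S3 we keep. We omit the index $N$ from the variables of the finite network.

\subsection{Microscopic model}

Neuron $i\in\{1,\dots,N\}$ has a potential $V^i_t\in\{0,1\}$ and an age
$S^i_t\ge0$, which grows at unit speed. The weight from $j$ to $i$ is
$W^{ij}_t\in\Z$. The potential $V^i$ falls from $1$ to $0$ at rate $\beta>0$. It
rises from $0$ to $1$, which is called a spike, at rate
\[
  \alpha\Big(\frac1N\sum_j W^{ij}_tV^j_t\Big),
\]
where $\alpha$ is positive and bounded. At a spike of $i$, the age $S^i$ is reset
to $0$ and, for every $j$,
\begin{itemize}
\item $W^{ij}$ gains one unit with probability $p^+(S^j,W^{ij})$,
\item $W^{ji}$ loses one unit with probability $p^-(S^j,W^{ji})$.
\end{itemize}
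These draws are independent, and their probabilities are evaluated just before
the spike.

\begin{hyp}{A1}
The initial data $(V^i_0,S^i_0,(W^{ij}_0)_j)$, $1\le i\le N$, are independent and
identically distributed (iid), and $S^i_0$ has a bounded density $\rho_0$ that
does not depend on $N$.
\end{hyp}

To treat bounded and unbounded weights together, we fix an interval $\cW$ of
$\Z$ that the weights never leave: it contains the initial weights, $p^+$
vanishes at its upper end and $p^-$ at its lower end, when these ends exist.
Terms involving a weight outside $\cW$ are read as zero. The choice $\cW=\Z$ is
always possible, and it is the one made in \cite{HTV}.

\subsection{Toward the macroscopic model}

\subsubsection{The typical neuron}

Let $E_m=\{0,1\}\times\R^+\times\cW$ and $E=\{0,1\}\times\R^+\times\cP(E_m)$.
Spaces of probability measures carry the weak topology, and the space $D_E[0,T]$
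of c\`adl\`ag paths carries the Skorokhod $J_1$ topology. Set
\[
  Y^{ij}_t=(V^j_t,S^j_t,W^{ij}_t),\qquad
  \xi^i_t=\frac1N\sum_j\delta_{Y^{ij}_t},\qquad
  X^i=(V^i,S^i,\xi^i),\qquad
  \mu^N=\frac1N\sum_i\delta_{X^i}.
\]
A resting neuron $i$ then spikes at rate $\lambda(\xi^i_t)$, where
\[
  \lambda(\xi)=\alpha(I(\xi)),\qquad I(\xi)=\int vw\,\xi(dv,ds,dw).
\]

\begin{hyp}{S1}
For every $T>0$, $\mu^N$ converges in distribution to a deterministic
$\mu^*\in\cP(D_E[0,T])$.
\end{hyp}

\begin{hyp}{S2}
The function $\lambda$ is bounded and continuous on $\cP(E_m)$, and the functions
$p^\pm(\cdot,w)$ are continuous.
\end{hyp}

\noindent
When $\cW$ is infinite, $I$ is not defined everywhere, and S2 means that
$\alpha\circ I$ has a bounded continuous extension. The \emph{typical neuron} is
a process $X=(V,S,\xi)$ with law $\mu^*$. We write $\mu^*_t$ for the marginal of
$\mu^*$ at time $t$, and $\cT_t$ for the set of spike times of $X$ in $(0,t]$;
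the set $\cT^i_t$ is defined likewise for $X^i$. Since $T$ is arbitrary, we fix
it and consider times $t<T$.

\begin{hyp}{S3}
Almost surely, for every $t$, $\xi_t$ has a density $\xi_t(v,s,w)$ of class $C^1$
in $s$. The boundary conditions \eqref{eq:bc} below hold at $t=0$ with
$a=\bar a$.
\end{hyp}

\subsubsection{The typical synapse}

\begin{definition}\label{def:synapse}
Draw $\ri$ and $\rj$ uniformly in $\{1,\dots,N\}$ and $U$ uniformly in $[0,T]$,
independently of each other and of the network. A \emph{typical synapse} is a
subsequential limit in distribution $(X,X',U,W)$ of
$(X^\ri,X^\rj,U,W^{\ri\rj}_U)$. Write $X'=(V',S',\xi')$ and $Y=(V'_U,S'_U,W)$. The
\emph{conditional presynaptic rate} is a measurable function
$a_t(s,w)\in[0,\|\alpha\|_\infty]$ of $(X,t,s,w)$ such that
\begin{equation}\label{eq:a}
  a_U(S'_U,W)=\esp\big[\lambda(\xi'_U)\,\big|\,X,U,Y\big]
  \qquad\text{on the event }\{V'_U=0\}.
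\end{equation}
\end{definition}

Thus $a_t(s,w)$ is the mean firing rate of the resting neurons of age $s$ that
reach the typical neuron through a weight $w$.

\section{Main results}\label{sec:results}

For a given rate $a$, consider the transport equations
\begin{equation}\label{eq:pde}
\begin{aligned}
  (\partial_t+\partial_s)\xi_t(0,s,w)&=\beta\,\xi_t(1,s,w)-a_t(s,w)\,\xi_t(0,s,w),\\
  (\partial_t+\partial_s)\xi_t(1,s,w)&=-\beta\,\xi_t(1,s,w),
\end{aligned}
\end{equation}
with the boundary conditions
\begin{equation}\label{eq:bc}
  \xi_t(0,0,w)=0,\qquad
  \xi_t(1,0,w)=b_t(w)\coloneqq
  p^-(S_t,w+1)J_t(w+1)+\big(1-p^-(S_t,w)\big)J_t(w),
\end{equation}
where $J_t(w)=\int_0^\infty a_t(s,w)\,\xi_t(0,s,w)\,ds$. The equations of
\cite{HTV} are obtained by taking for $a$ the rate
\begin{equation}\label{eq:abar}
  \bar a_t(s)=\frac{1}{\xi_t(0,s,\cW)}\int_{\cP(E_m)}\lambda(\xi')\,\mu^*_t(0,s,d\xi'),
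\end{equation}
which does not depend on $w$. Here $\mu^*_t(0,s,d\xi')$ denotes a density in $s$.
The value of $\bar a$ where the denominator vanishes plays no role.

Our first result is Main Result~1 of \cite{HTV}.

\begin{mainresult}\label{mr:printed}
Take $\cW=\Z$ and assume A1, S1, S2 and S3. Then, almost surely:
\begin{enumerate}
\item $\mu^*_t$ is the law of $(V_t,S_t,\xi_t)$;
\item in the filtration of $X$, the potential $V$ jumps from $0$ to $1$ at rate
  $\alpha(I(\xi_t))$ and from $1$ to $0$ at rate $\beta$;
\item $S_t=S_0+t-\sum_{\tau\in\cT_t}S_{\tau^-}$;
\item $\xi_t$ has a density in $s$, which solves \eqref{eq:pde}--\eqref{eq:bc}
  with $a=\bar a$ between the spikes;
\item at each spike time $\tau$,
\[
  \xi_\tau(v,s,w)=p^+(s,w-1)\,\xi_{\tau^-}(v,s,w-1)
  +\big(1-p^+(s,w)\big)\,\xi_{\tau^-}(v,s,w).
\]
\end{enumerate}
\end{mainresult}

The strength of Assumption S2 depends sharply on $\cW$. If $\cW$ is finite, then
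$I$ is continuous and every continuous $\alpha$ is admissible. In the setting of
Main Result~\ref{mr:printed}, the situation is different.

\begin{lem}\label{lem:constant}
If $\cW=\Z$ and S2 holds, then $\alpha$ and $\lambda$ are constant.
\end{lem}

We therefore deduce Main Result~\ref{mr:printed} from a statement that is valid
for every $\cW$, and so includes interacting neurons. A \emph{test function} is
a bounded $\phi:E_m\to\R$ with a bounded continuous derivative in $s$. Define
\begin{align*}
  L\phi(v,s,w)&=\partial_s\phi(v,s,w)+\beta v\,\big[\phi(0,s,w)-\phi(1,s,w)\big],\\
  L^-_\sigma\phi(v,s,w)&=(1-v)\big[p^-(\sigma,w)\,\phi(1,0,w-1)
     +\big(1-p^-(\sigma,w)\big)\,\phi(1,0,w)-\phi(0,s,w)\big],\\
  L^+\phi(v,s,w)&=p^+(s,w)\,\big[\phi(v,s,w+1)-\phi(v,s,w)\big].
\end{align*}
These operators describe what can happen to one synapse. The first accounts for
the ageing of the presynaptic neuron and its return to rest. The second is the
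mean effect of a presynaptic spike when the postsynaptic age is $\sigma$. The
third is the mean effect of a postsynaptic spike.

\begin{mainresult}\label{mr:general}
Take any $\cW$ and assume A1, S1 and S2. Then a typical synapse exists; let $a$
be its conditional presynaptic rate \eqref{eq:a}. Items 1, 2, 3 and 5 of Main
Result~\ref{mr:printed} hold. Almost surely, for all $t$, the $(v,s)$-marginals
of $\xi_t$ and $\mu^*_t$ coincide, $\xi_t$ has a density in $s$, and for all test
functions $\phi$,
\begin{equation}\label{eq:weak}
  \langle\xi_t-\xi_0,\phi\rangle
  =\int_0^t\big\langle\xi_u,\,L\phi+a_uL^-_{S_u}\phi\big\rangle\,du
  +\sum_{\tau\in\cT_t}\langle\xi_{\tau^-},L^+\phi\rangle .
\end{equation}
Moreover, $\bar a$ is the average of $a$ over the weights: for almost every
$(t,s)$,
\begin{equation}\label{eq:average}
  \sum_w a_t(s,w)\,\xi_t(0,s,w)=\bar a_t(s)\,\xi_t(0,s,\cW).
\end{equation}
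\end{mainresult}

Between the spikes, \eqref{eq:weak} is the weak form of
\eqref{eq:pde}--\eqref{eq:bc}, and its jumps give item~5. By \eqref{eq:average},
the equations of \cite{HTV} are correct in this setting once they are summed over
$w$.

\begin{remark}\label{rem:unique}
If $\phi$ vanishes on $\{v=1\}$, then $L^-_\sigma\phi=-\phi$. Hence
\eqref{eq:weak} determines $a_t(s,w)\xi_t(0,s,w)$ from the path of $X$, for almost
every $(t,s)$. This product therefore does not depend on the subsequence in
Definition~\ref{def:synapse}, and item~4 holds in weak form exactly when
$a=\bar a$ almost everywhere on $\{\xi_t(0,s,w)>0\}$.
\end{remark}

\section{Exact comparison with the neural network}\label{sec:example}

We now exhibit a network for which $a\ne\bar a$. Let $\cW=\{-1,0,1\}$ and
$\beta=1$. Let $\alpha$ be smooth and non-decreasing, equal to $1$ on
$(-\infty,-\frac12]$ and to $2$ on $[0,\infty)$. Writing $s_+=\max(s,0)$, take
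\[
  p^+(s,w)=\ind_{\{w=0\}},\qquad
  p^-(s,w)=p(s)\,\ind_{\{w=1\}},\qquad
  p(s)=\frac{s_+^2}{1+s_+^2}.
\]
Each neuron independently receives a type $r\in\{1,2\}$ and an initial state
$(v,s)$ with joint density $F_r(v,s)$, where
\begin{equation}\label{eq:F}
  F_1(0,s)=\tfrac14se^{-s},\qquad F_1(1,s)=\tfrac14e^{-s},\qquad
  F_2(0,s)=\tfrac13\big(e^{-s}-e^{-2s}\big),\qquad F_2(1,s)=\tfrac13e^{-s}.
\end{equation}
All its incoming weights start at $r-2$.

\begin{proposition}\label{prop:example}
With $\cW=\{-1,0,1\}$, this network satisfies A1, S1, S2 and S3. On the event, of
positive probability, that the typical neuron has type $2$ and has spiked in
$(0,t)$, the first equation of \eqref{eq:pde} at $w=1$ holds with a rate
\[
  a_t(s,1)<\bar a_t(s)\qquad\text{for all }0<s<S_t .
\]
Consequently, item~4 of Main Result~\ref{mr:printed} fails for this network, even
in weak form.
\end{proposition}

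The mechanism is the following. In the limit, a resting neuron of type $r$ fires
at rate $r$. A spike of a neuron of type $2$ sets all its incoming weights to $1$,
and each later presynaptic spike may reset its weight to $0$. A weight that is
still equal to $1$ is therefore evidence of a slow presynaptic neuron, even when
the age of that neuron is known. The rate $\bar a$ discards this evidence.

\section{Discussion}

The derivation in \cite{HTV} works with the unlabelled empirical distribution.
It has to recover the labels from the ages, establish a Markov property,
differentiate functionals of measures, and enumerate the joint increments of the
weight matrix. Keeping the labels and testing $\xi$ against linear functionals
removes all four steps. Linear functionals suffice because the remaining noise
vanishes in the limit, so that \eqref{eq:weak} holds path by path.

The example also explains why the passage to the limit left open in \cite{HTV}
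cannot be completed for a general continuous $\alpha$. In a finite network the
ages are distinct, so conditioning on an age already identifies the presynaptic
neuron, together with its weight and its rate. This property is lost under weak
convergence. Neurons of nearly equal ages can have different weights and
different rates, and $a-\bar a$ measures the dependence between the two. The
persistence of such dependence agrees with what is known for other adaptive
networks \cite{BayraktarWu,Zhou,FournierZhou}.

Our results have two limitations. First, as in \cite{HTV}, the convergence S1 is
an assumption, and we verify it only in the example. Second, for a non-constant
$\alpha$, the rate \eqref{eq:a} involves the joint law of two neurons and their
synapse, so we claim neither that \eqref{eq:weak} is closed in $(X_t,\mu^*_t)$ nor
that it characterises the limit. The closed system may well be an accurate
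approximation, as the simulations of \cite{HTV} suggest, and we have not
estimated its error for the parameters used there.

\section{Conclusion}

One martingale estimate and one sampled synapse prove the MF equations of
\cite{HTV} under their printed assumptions, which allow only a constant firing
rate function. For a continuous rate function and bounded weights, and given
convergence, the same argument shows that the equations hold in weak form once
$\bar a$ is replaced by the conditional rate \eqref{eq:a}. The two rates can
differ.

\section*{Supplemental Material}

\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{remark}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theremark}{S\arabic{remark}}

\section{Proofs}

\subsection{Preliminaries}

If $x^n\to x$ in $D_E[0,T]$, there are time changes $\kappa_n$ tending uniformly
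to the identity such that $x^n\circ\kappa_n\to x$ uniformly
\cite[Sec.~12]{Billingsley}. The potential takes only two values, so the
potentials of $x^n\circ\kappa_n$ and $x$ coincide for large $n$. The spike times
therefore converge, and so do the left limits of the paths at these times. Hence,
for a continuous $g:E\to\R$ (bounded, in the case of the integral), the
functionals
\begin{equation}\label{eq:functionals}
  g(x_t),\qquad \int_0^t g(x_u)\,du,\qquad
  \sum_{\text{spikes }\tau\le t}g(x_{\tau^-})
\end{equation}
are continuous at every $(x,t)$ such that $x$ is continuous at $t$.

Call $t$ \emph{regular} if $X$ is almost surely continuous at $t$. All but
countably many times are regular, including $t=0$. The number of jumps of $V^i$
in $[0,T]$ is dominated by a Poisson variable of mean
$(\|\alpha\|_\infty+\beta)T$. For bounded $g$, the functionals
\eqref{eq:functionals} of $X^i$ are thus bounded in $L^2$, uniformly in $i$ and
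$N$. At regular times, convergence in distribution will therefore give
convergence of their expectations, also after multiplication by a bounded,
almost surely continuous function of the path.

\subsection{The general case: proof of Main Result~\ref{mr:general}}

\subsubsection{Sampling a synapse}

Given the network, $(X^\ri,X^\rj)$ has law $\mu^N\otimes\mu^N$. By Assumption S1,
$(X^\ri,X^\rj,U)$ converges in distribution to a triple $(X,X',U)$ with
independent components, where $X$ and $X'$ have law $\mu^*$. Both paths are
almost surely continuous at $U$, so the values at time $U$ converge jointly with
the paths. By the definition of $\xi^i$, for bounded continuous $G$ and $f$,
\[
  \esp\big[G(X^\ri,U)\,f(Y^{\ri\rj}_U)\big]
  =\esp\big[G(X^\ri,U)\,\langle\xi^\ri_U,f\rangle\big]
  \longrightarrow\esp\big[G(X,U)\,\langle\xi_U,f\rangle\big].
\]
Taking $G=1$ shows that $Y^{\ri\rj}_U$ converges in distribution. In particular
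$W^{\ri\rj}_U$ is tight, so a typical synapse $(X,X',U,W)$ exists. We work along
the corresponding subsequence. The same display shows that
\begin{equation}\label{eq:condlaw}
  \text{the conditional law of $Y$ given $(X,U)$ is $\xi_U$.}
\end{equation}
Together with \eqref{eq:a}, this gives
\begin{equation}\label{eq:tower}
  \esp\big[\lambda(\xi'_U)\,h(Y)\,\big|\,X,U\big]=\langle\xi_U,a_Uh\rangle
\end{equation}
for every bounded measurable $h$ that vanishes on $\{v=1\}$. The function $h$ may
also depend on $(X,U)$.

\subsubsection{The martingale of a synapse}

Fix a test function $\phi$ and set
\begin{equation}\label{eq:M}
  M^{ij}_t=\phi(Y^{ij}_t)-\phi(Y^{ij}_0)
  -\int_0^t\big(L\phi+\lambda(\xi^j_u)L^-_{S^i_u}\phi\big)(Y^{ij}_u)\,du
  -\sum_{\tau\in\cT^i_t}L^+\phi(Y^{ij}_{\tau^-}).
\end{equation}
For $j\ne i$, this is a square-integrable martingale of finite variation in the
filtration of the network. Indeed, the integral compensates the ageing and the
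jumps of neuron $j$, and the sum subtracts, at each spike of $i$, the conditional
mean of the change caused by the draw for $W^{ij}$. Hence, for $j,k\ne i$,
\[
  \esp\big[M^{ij}_tM^{ik}_t\big]=\esp\sum_{u\le t}\Delta M^{ij}_u\,\Delta M^{ik}_u .
\]
If $j\ne k$, the two martingales can jump together only at a spike of $i$. Their
jumps there are conditionally independent and centred, so the expectation is
zero. If $j=k$, it is bounded uniformly in $N$, because the jumps have size at
most $2\|\phi\|_\infty$ and occur only when $V^i$ or $V^j$ jumps. Finally,
$\esp|M^{ii}_t|$ is bounded directly from \eqref{eq:M}. Therefore, uniformly in
$i$,
\begin{equation}\label{eq:small}
  \esp\Big|\frac1N\sum_jM^{ij}_t\Big|=O(N^{-1/2}).
\end{equation}

\subsubsection{Passing to the limit}

Gather the terms of \eqref{eq:weak} that do not involve $a$ into the path
functional
\[
  R_t(X)=\langle\xi_t-\xi_0,\phi\rangle-\int_0^t\langle\xi_u,L\phi\rangle\,du
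  -\sum_{\tau\in\cT_t}\langle\xi_{\tau^-},L^+\phi\rangle .
\]
Let $G$ be bounded and continuous on $D_E[0,T]$. Multiply \eqref{eq:M} by
$G(X^i)$ and average over $i$ and $j$. By \eqref{eq:small},
\[
  \esp\big[G(X^\ri)R_t(X^\ri)\big]
  =T\,\esp\Big[G(X^\ri)\,\ind_{\{U\le t\}}\,\lambda(\xi^\rj_U)\,
    L^-_{S^\ri_U}\phi(Y^{\ri\rj}_U)\Big]+O(N^{-1/2}).
\]
Let $t$ be regular. By Assumption S2, $R_t$ is a sum of functionals
\eqref{eq:functionals} with bounded continuous $g$. The integrand on the right is
a bounded function of the sampled synapse, almost surely continuous under the
limit law. Letting $N\to\infty$ and then using \eqref{eq:tower}, we obtain
\[
  \esp\big[G(X)R_t(X)\big]
  =T\,\esp\Big[G(X)\,\ind_{\{U\le t\}}\,\lambda(\xi'_U)\,L^-_{S_U}\phi(Y)\Big]
  =\esp\Big[G(X)\int_0^t\big\langle\xi_u,a_uL^-_{S_u}\phi\big\rangle\,du\Big].
\]
Both $R_t(X)$ and the last integral are functions of $X$, and $G$ is arbitrary, so
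they are almost surely equal. This is \eqref{eq:weak} for a fixed $\phi$ and a
regular $t$. Right continuity extends it to all $t$. To have one null set for all
$\phi$, take a countable $C^1$-dense family of compactly supported test
functions, and reach the others by cut-off and dominated convergence. At a spike
$\tau$, \eqref{eq:weak} gives
$\langle\xi_\tau-\xi_{\tau^-},\phi\rangle=\langle\xi_{\tau^-},L^+\phi\rangle$,
which is item~5.

\subsubsection{The potential and the age}

Item~1 is the definition of $X$. The identity in item~3 holds for every $X^i$. By
the continuity of \eqref{eq:functionals} it holds for $X$ at regular times, and
by right continuity at all times.

For item~2, let $m_t(X)$ be either of the compensated counts of upward and
downward jumps,
\[
  \#\cT_t-\int_0^t(1-V_u)\,\lambda(\xi_u)\,du,\qquad
  \#\cT_t-(V_t-V_0)-\beta\int_0^tV_u\,du .
\]
Each $m(X^i)$ is a martingale. Thus
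$\esp[G(X^\ri)(m_t-m_{t'})(X^\ri)]=0$ whenever $t'<t$ are regular and $G$ is a
bounded continuous function of the path at finitely many regular times in
$[0,t']$. This identity passes to the limit. By a monotone class argument and
right continuity, $m(X)$ is a martingale in the filtration of $X$, which is
item~2.

Since $X'$ is independent of $(X,U)$, \eqref{eq:condlaw} shows that the
$(v,s)$-marginal of $\xi_t$ is that of $\mu^*_t$ for almost every $t$, hence for
all $t$ by right continuity. This marginal has a density, by the counting
argument also used in \cite{HTV}: items~2 and~3 give, for a Borel set $B$ of
Lebesgue measure $|B|$,
\[
  \proba(S_t\in B)\le\proba(S_0+t\in B)+\esp\,\#\{\tau\in\cT_t:t-\tau\in B\}
  \le\big(\|\rho_0\|_\infty+\|\alpha\|_\infty\big)\,|B| .
\]
So $\xi_t$ has a density as well. Finally, take $h(v,s,w)=(1-v)f(s)$ in
\eqref{eq:tower}. By independence, the left side is
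$\int f(s)\lambda(\xi')\,\mu^*_U(0,ds,d\xi')$, which gives \eqref{eq:average}.
\qed

\begin{remark}[Unbounded weights]
Main Result~\ref{mr:general} remains true for $\cW=\Z$ if, instead of the
continuity of $\lambda$, one assumes that $\alpha$ is continuous and that the
variables $W^{\ri\rj}_0$, $N\ge1$, are uniformly integrable. Indeed,
$|W^{ij}_t-W^{ij}_0|\le\#\cT^i_t+\#\cT^j_t$, so the $W^{\ri\rj}_U$ are uniformly
integrable too. The truncated current
$I_k(\xi)=\langle\xi,vw\ind_{\{|w|\le k\}}\rangle$ is continuous, and
\[
  \esp\big|(I-I_k)(\xi^\ri_U)\big|
  \le\esp\big[|W^{\ri\rj}_U|\,\ind_{\{|W^{\ri\rj}_U|>k\}}\big]
  \xrightarrow[k\to\infty]{}0
\]
uniformly in $N$. By \eqref{eq:condlaw}, the same holds for the limit. The
currents are bounded in $L^1$ and $\alpha$ is bounded and continuous, so
$\alpha\circ I_k$ approximates $\lambda$ in the same sense. The proof uses the
continuity of $\lambda$ only in expectations where $\lambda(\xi^\ri_U)$ or
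$\lambda(\xi^\rj_U)$ is multiplied by a bounded factor. There we may replace
$\lambda$ by $\alpha\circ I_k$, let $N\to\infty$, and then let $k\to\infty$.
\end{remark}

\subsection{The printed case: proofs of Lemma~\ref{lem:constant} and Main
Result~\ref{mr:printed}}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
For a real $x\ne0$ and an integer $n>|x|$, let
\[
  \eta_n=\Big(1-\frac{|x|}n\Big)\delta_{(0,0,0)}
  +\frac{|x|}n\,\delta_{(1,0,\,n\operatorname{sgn}x)} .
\]
Then $I(\eta_n)=x$, while $\eta_n\to\delta_{(0,0,0)}$, even in total variation.
The continuity of $\lambda$ gives $\alpha(x)=\alpha(0)$. Since finitely supported
measures are dense, $\lambda$ is constant too.
\end{proof}

\begin{proof}[Proof of Main Result~\ref{mr:printed}]
By Lemma~\ref{lem:constant}, we may take $a=\alpha$ in \eqref{eq:a}. The equality
of the marginals of $\xi_t$ and $\mu^*_t$ gives $\bar a=\alpha$ as well. Main
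Result~\ref{mr:general} therefore yields all five items, with item~4 in weak
form.

Assumption S3 makes item~4 pointwise. Fix $w$ and a spike-free interval
$(t_0,t_1)$, and set
\[
  z_t(s)=\big(\xi_t(0,s,w),\,\xi_t(1,s,w)\big),\qquad
  Q=\begin{pmatrix}-\alpha&0\\ \beta&-\beta\end{pmatrix},
\]
with $z_t(s)=0$ for $s<0$. By \eqref{eq:weak}, $\xi_t$ is weakly continuous on
$[t_0,t_1)$, so $b_t(w)$ is continuous there, and
$(\partial_t+\partial_s)z=zQ+\delta_0(s)\,(0,b_t(w))$ in the sense of
distributions. Integrating along the characteristics gives, for $t_0<t<t_1$,
\[
  z_t(s)=
  \begin{cases}
    z_{t_0}(s-t+t_0)\,e^{(t-t_0)Q}, & s>t-t_0,\\
    \big(0,b_{t-s}(w)\big)\,e^{sQ}, & 0\le s<t-t_0 .
  \end{cases}
\]
Both sides are continuous in $s$ on each range, so the equalities hold
everywhere on these ranges. The second line at $s=0$ is \eqref{eq:bc}. Any
$(t,s)$ with $s>0$ is covered by the first line if $t_0$ is chosen close to $t$.
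Since $z_{t_0}$ is $C^1$, differentiating that line gives \eqref{eq:pde}.
\end{proof}

\subsection{The solvable network: proof of Proposition~\ref{prop:example}}

We use Ranga Rao's law of large numbers \cite{Rao}: if $Z^1,Z^2,\dots$ are iid real
c\`adl\`ag processes with $\esp\sup_{t\le T}|Z^1_t|<\infty$, then
$\sup_{t\le T}|n^{-1}\sum_{k\le n}Z^k_t-\esp Z^1_t|\to0$ almost surely.
Assumptions A1 and S2 hold by construction.

\subsubsection{Convergence}

Consider the \emph{decoupled} network, with the same initial data and plasticity
rule, in which a resting neuron of type $r$ spikes at the constant rate $r$. Its
processes $(V^i,S^i)$ are iid. They are stationary, because the densities
\eqref{eq:F} satisfy
\begin{equation}\label{eq:stationary}
\begin{aligned}
  \partial_sF_r(0,s)&=F_r(1,s)-rF_r(0,s), &\qquad F_r(0,0)&=0,\\
  \partial_sF_r(1,s)&=-F_r(1,s), &\qquad F_r(1,0)&=r\int_0^\infty F_r(0,s)\,ds .
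\end{aligned}
\end{equation}
Its active fraction $N^{-1}\sum_jV^j_t$ therefore tends to
$\frac14+\frac13=\frac7{12}$, uniformly on $[0,T]$.

In the true network, the incoming weights of a neuron of type $1$ stay at $-1$,
so its current is minus the active fraction. Those of a neuron of type $2$ stay
in $\{0,1\}$, so its current is non-negative. By the choice of $\alpha$, the two
networks can be coupled to agree until the active fraction is below $\frac12$.
They then agree on $[0,T]$ with probability tending to one, and it suffices to
check Assumption S1 for the decoupled network.

Given the type and the path $(V^i,S^i)$ of neuron $i$, the processes $Y^{ij}$,
$j\ne i$, are iid, with a law that does not depend on $N$. Let $\tilde\xi^i_t$ be
their conditional law at time $t$, which is c\`adl\`ag in $t$. Metrise
$\cP(E_m)$ by $d(\eta,\eta')=\sum_n2^{-n}|\langle\eta-\eta',f_n\rangle|$, where
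$(f_n)$ is a convergence-determining sequence of continuous functions bounded by
$1$. The law of large numbers, applied conditionally to each $f_n(Y^{ij})$, gives
\[
  \esp\sup_{t\le T}d(\xi^i_t,\tilde\xi^i_t)\longrightarrow0,
\]
and this expectation does not depend on $i$. The paths $(V^i,S^i,\tilde\xi^i)$ are
iid, so their empirical distribution converges to their common law. The uniform
distance dominates the Skorokhod distance, so $\mu^N$ has the same limit. This
proves Assumption S1. In the limit, $\lambda(\xi_t)$ equals the type of the
neuron.

\subsubsection{The limit density}

If the typical neuron has type $1$, or has not yet spiked, its weights still have
their initial value $w_0$, and
\begin{equation}\label{eq:frozen}
  \xi_t(v,s,w)=(F_1+F_2)(v,s)\,\ind_{\{w=w_0\}} .
\end{equation}
Otherwise it has type $2$, and all its weights were equal to $1$ just after its
last spike $\tau=t-S_t$. A weight is still $1$ at time $t$ if it has survived
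every presynaptic spike $u\in(\tau,t]$, each time with probability $1-p(u-\tau)$.
If it has not, it is $0$.

The spikes of a presynaptic neuron of type $r$ form a stationary renewal process,
which we may extend to negative times. Given its state $(v,s)$ at time $t$, its
past spikes are therefore distributed as the times $t-s-\Gamma^r_n$, $n\ge0$,
where
\[
  \Gamma^r_n=\sum_{l=1}^n\Big(e_l+\frac{e'_l}r\Big)
\]
and the $e_l,e'_l$ are independent exponential variables of mean one. Since $p$
vanishes on $(-\infty,0]$, we obtain
\begin{equation}\label{eq:explicit}
  \xi_t(v,s,1)=\sum_{r=1}^2c_r(S_t-s)\,F_r(v,s),\qquad
  c_r(\theta)=\esp\prod_{n\ge0}\big(1-p(\theta-\Gamma^r_n)\big),
\end{equation}
and $\xi_t(v,s,0)=(F_1+F_2)(v,s)-\xi_t(v,s,1)$.

Conditioning on $\Gamma^r_1$ gives $c_r=(1-p)\,(c_r*k_r)$ on $\R$, where
$k_1(s)=se^{-s}$ and $k_2(s)=2(e^{-s}-e^{-2s})$ are the densities of $\Gamma^1_1$
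and $\Gamma^2_1$, extended by zero to $s<0$. Each $k_r$ is absolutely continuous
on $\R$ with an integrable derivative, and $c_r$ is bounded, so $c_r*k_r$ is
$C^1$. As $p$ is $C^1$, so is $c_r$. The densities \eqref{eq:frozen} and
\eqref{eq:explicit} are thus $C^1$ in $s$. At $t=0$ we have $p^-(\cdot,w_0)=0$, and
the boundary conditions reduce to the right column of \eqref{eq:stationary},
summed over $r$. This proves Assumption S3.

\subsubsection{The two rates}

Between the spikes, $S_t-s$ is constant along the characteristics. By
\eqref{eq:stationary} and \eqref{eq:explicit},
\[
  (\partial_t+\partial_s)\xi_t(0,s,1)
  =\xi_t(1,s,1)-\sum_{r=1}^2r\,c_r(S_t-s)\,F_r(0,s).
\]
Abbreviating $F_r=F_r(0,s)$ and $c_r=c_r(S_t-s)$, we find that, for $s>0$,
\[
  a_t(s,1)=\frac{c_1F_1+2c_2F_2}{c_1F_1+c_2F_2},\qquad
  \bar a_t(s)=\frac{F_1+2F_2}{F_1+F_2},\qquad
  \bar a_t(s)-a_t(s,1)=\frac{(c_1-c_2)\,F_1F_2}{(F_1+F_2)(c_1F_1+c_2F_2)} .
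\]
It remains to compare $c_1$ and $c_2$. In \eqref{eq:explicit}, all the factors are
positive and only finitely many differ from $1$. We have $\Gamma^2_n<\Gamma^1_n$
for $n\ge1$, and $p$ is non-decreasing, strictly so on $[0,\infty)$. The product
for $r=2$ is therefore at most the product for $r=1$, and strictly smaller when
$\Gamma^2_1<\theta$. For $\theta>0$ this event has positive probability, so
$0<c_2(\theta)<c_1(\theta)$. Hence $a_t(s,1)<\bar a_t(s)$ for $0<s<S_t$, and
Remark~\ref{rem:unique} shows that item~4 fails even in weak form. \qed

\end{document}
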